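# Subset Selection under Noise: The Limits of Mutation

Claude

*Autonomous unpublished manuscript*

## Abstract

Evolutionary algorithms for noisy subset selection, such as POSS and PONSS, create solutions by mutation and rely on selection to cope with noise. This paper bounds what any strategy of this kind can achieve, whatever its population, resampling rule or mutation strength. Under i.i.d. multiplicative noise of constant magnitude, every mutation-based algorithm with the size limit of POSS needs $\Omega(k^{5/2}\sqrt n)$ evaluations to approach the greedy approximation ratio. With recombination, $O(nk\log(n/k))$ evaluations suffice. When $n/k$ is a large constant, the cost of mutation is $\Theta(k^3)$, against $O(k^2)$ with recombination. The same method shows that every unary unbiased algorithm needs $\Omega((1+\sigma^2)n\log n)$ evaluations on every 1-Lipschitz function with a unique optimum, under Gaussian noise of polynomially bounded variance $\sigma^2$. This bound is tight for OneMax.

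## 1 Introduction

In subset selection, one chooses at most $k$ of $n$ items to maximize a monotone objective $f$. With exact evaluations, the greedy algorithm [4] and the evolutionary algorithm POSS [16] both have approximation ratio $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio. In influence maximization and sparse regression, however, the objective can only be estimated.

Qian et al. [15] therefore proposed PONSS, which keeps the mutation operator of POSS and changes how solutions survive. It uses a comparison threshold, stores several solutions of each size, and re-evaluates them. Other noise-handling strategies include non-elitist populations [3], adaptive sampling [14, 18], and omitting re-evaluation [1]. The question behind this work is how far a better strategy can reduce the cost of noise.

Known lower bounds do not answer it. Friedrich et al. [7] proved that a specific algorithm, the $(\mu+1)$-EA, fails under strong Gaussian noise that a compact genetic algorithm tolerates. Lehre and Witt [10] proved an $\Omega(n\log n)$ bound for all unary unbiased algorithms, later extended to parallel search [2], but these bounds do not grow with the noise. The bound of Horel and Singer [8] concerns adversarial errors. MacKay [11, Chapter 19] argued, in particular population models, that recombination acquires information faster than mutation. To our knowledge, no tight noise-dependent bound was known for the whole class of mutation-based algorithms.

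We measure noise by a parameter $R$, roughly the number of evaluations needed to distinguish two subsets that differ in one item. We obtain the following results.

- We give a general lower-bound method for mutation-based search under noise (**Theorem 1**). Informally, $T$ evaluations achieve no more than $O(T/R)$ slightly biased random walks.
- Collecting half of any fixed $k$-subset takes $\Omega(R\sqrt{nk})$ evaluations (**Theorem 2**). This gives the bound $\Omega(\epsilon^2k^{5/2}\sqrt n)$ under multiplicative noise of magnitude $\epsilon$ (**Corollary 1**). Resampling matches it when $n=O(k)$ (**Proposition 2**).
- Generating a fixed $k$-subset takes $\Omega(Rk\log k)$ evaluations (**Theorem 3**). This extends the theorem of Lehre and Witt to noise, with the optimal dependence on its variance (**Corollary 2, Proposition 3**).
- With recombination, $O(nk\log(n/k))$ evaluations suffice to approach $1-e^{-\gamma}$ (**Theorem 4**). For constant $\epsilon$, this is a polynomial improvement over mutation whenever $k\ge n^{1/3+\Omega(1)}$ and Corollary 1 applies.

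The lower bounds are the main contribution; the upper bounds adapt known algorithms. Section 2 defines the model, and Section 3 develops the method. Section 4 applies it. Sections 5 and 6 analyze resampling and recombination, and Section 7 concludes.

## 2 Noisy Subset Selection

Let $V$ be a set of $n$ items, and let $f:2^V\to\mathbb R$ be monotone with $f(\emptyset)=0$. Let $k<n$ and $OPT=\max_{|X|\le k}f(X)$. We say that $f$ has submodularity ratio at least $\gamma\in(0,1]$ [4] if
$$\sum_{x\in S}\big(f(X\cup\{x\})-f(X)\big)\ge\gamma\big(f(X\cup S)-f(X)\big)$$
whenever $|X|<k$ and $|S|\le k$. For an optimal set $O$ of size $k$, it follows that
$$\frac1k\sum_{x\in O}f(X\cup\{x\})\ge f(X)+\frac\gamma k\big(OPT-f(X)\big).\tag{1}$$

Each evaluation of $X$ returns an independent draw $F(X)$ from a distribution $D_X$. *Multiplicative noise of magnitude $\epsilon\le1$* means that $\mathbb E F(X)=f(X)$ and $|F(X)-f(X)|\le\epsilon f(X)$.

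Our lower bounds need only one property of the distributions. An *exchange* replaces one item of a set by an item outside it. Write $H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ for the squared Hellinger distance.

**Definition 1** (Noise Level). *The noise has level $R$ if $H^2(D_X,D_Y)\le1/R$ whenever $X$ and $Y$ differ by an exchange.*

For example, suppose an exchange changes $f$ by at most $\Delta$. Additive Gaussian noise of variance $\sigma^2$ then has level $8\sigma^2/\Delta^2$.

**Definition 2** (Mutation-Based Algorithm). *The algorithm grows a rooted tree in which each node $u$ holds a set $X_u$. The root $0$ holds a fixed set, which is $\emptyset$ unless stated otherwise. Each action is one of the following.*

- *Mutate: choose a node $u$ and integers $a,b$. A new child of $u$ is obtained by deleting $b$ uniformly random items of $X_u$ and inserting $a$ uniformly random items of $V\setminus X_u$.*
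- *Evaluate: choose a node $u$ and receive a draw from $D_{X_u}$.*
- *Stop: choose a node as the output.*

*The choices may depend arbitrarily on earlier actions, observed values and private random bits. The algorithm does not observe which items a mutation picked.*

The algorithm thus knows the genealogy and the size of every solution, and it may even know the instance. Bit-wise mutation at any rate is a random choice of $(a,b)$. The class contains POSS and PONSS (with archives stored as multisets), simulated annealing, and elitist and non-elitist mutation-only algorithms with any resampling rule. It excludes recombination and methods that inspect the items of a solution.

Throughout, $T$ bounds the number of evaluations and $M$ the number of mutations. Only evaluations are charged, unless stated otherwise.

## 3 Mutation-Based Algorithms

In this section and the next, the noise has level $R\ge20$, and $N=\lfloor R/20\rfloor\ge R/40$.

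Counting the information in each evaluation does not give the bounds we seek, because distant solutions can be easy to tell apart. We instead follow where the evaluations are spent. Let $N_v$ be the total number of evaluations of $v$ and its descendants during the run. Define the *weight* of $v$ by
$$\varphi_v=\min\{N_v/N,\,1\}.$$

If $u$ itself is evaluated $t_u$ times, define its *surplus* by
$$s_u=\frac{t_u}{N}+\sum_{v\text{ child of }u}\varphi_v-\varphi_u\cdot\mathbf 1[u\ne0].$$
Subadditivity of $\min\{\cdot,1\}$ and telescoping give
$$s_u\ge0,\qquad\sum_us_u\le T/N.\tag{2}$$
If $T\le N$, only the root can have nonzero surplus.

**Definition 3** (Biased Mutation). *A biased mutation of $X$ is a distribution on the possible outcomes of mutating $X$ with fixed $(a,b)$, such that outcomes differing by an exchange have probabilities within a factor of $2$.*

Theorem 1 reduces the analysis of a whole algorithm to a drift condition for one biased mutation.

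**Theorem 1.** *Let $\mathcal G$ be a family of sets with $X_0\notin\mathcal G$, and let $\beta\ge0$. Let $g$ take values in $[0,1]$ and equal $1$ on $\mathcal G$. Suppose that every biased mutation $Y$ of every $X\notin\mathcal G$ satisfies*
$$\mathbb E\,g(Y)\le g(X)+\beta.\tag{3}$$
*Let $W$ be the largest weight of a node whose set lies in $\mathcal G$, or $0$ if there is none. Then every mutation-based algorithm satisfies*
$$\mathbb E\,W\le\mathbb E\sum_{u:\,X_u\notin\mathcal G}s_u\,g(X_u)+\beta M.$$
*Condition (3) is needed only for mutations that the algorithm can perform.*

The key step shows that a new node's expected weight depends only weakly on the mutation's outcome. It is a change of measure, in the tradition of bandit lower bounds [9]. The comparison is multiplicative, so it remains useful for nodes that are almost always abandoned.

**Lemma 1.** *Let $\mathcal F_v$ be the full history, including all sets, up to the decision to create node $v$. Put $w(Y)=\mathbb E[\varphi_v\mid\mathcal F_v,\,X_v=Y]$. If two possible outcomes $Y,Y'$ differ by an exchange, then $w(Y)\le2w(Y')$.*

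*Proof.* Let $\tau$ be the transposition of items that maps $Y$ to $Y'$. Consider the two continuations of the run, with $X_v=Y$ and with $X_v=Y'$. In the second, record the sets of $v$ and its descendants after applying $\tau$.

Mutation commutes with $\tau$. Hence the two recorded processes have the same transition rules, with one exception: evaluating a recorded set $Z$ in the subtree of $v$ gives a draw from $D_Z$ in the first process and from $D_{\tau Z}$ in the second. The sets $Z$ and $\tau Z$ are equal or differ by an exchange.

Stop each process after the $N$-th evaluation in this subtree, or when the run ends. Let $P,Q$ be the laws of the stopped trajectories. The weight $\varphi=\varphi_v$ is a function of the trajectory, which contains exactly $N\varphi$ exceptional steps.

Let $c$ be the product of the affinities $\int\sqrt{dD_Z\,dD_{\tau Z}}$ over these steps. Then
$$c\ge(1-1/R)^{N\varphi}\ge1-\varphi/20\ge19/20,$$
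so $1-c\le c\varphi/19$.

At each step, take the geometric mean of the two transition laws and normalize it. This defines a probability law $G$ on trajectories with $\sqrt{dP\,dQ}=c\,dG$. Write $w=w(Y)$ and $w'=w(Y')$. By the Cauchy–Schwarz inequality,
$$H^2(P,Q)=\int(1-c)\,dG\le\frac1{19}\int\varphi\sqrt{dP\,dQ}\le\frac{\sqrt{ww'}}{19}.$$
The triangle inequality in $L^2$ and $\varphi\le1$ now give
$$(\sqrt w-\sqrt{w'})^2\le\int\varphi\,(\sqrt{dP}-\sqrt{dQ})^2\le2H^2(P,Q)\le\frac2{19}\sqrt{ww'}.$$
If either of $w,w'$ is zero, both are. Otherwise $r=\sqrt{w/w'}$ satisfies $r+1/r\le2+2/19<\sqrt2+1/\sqrt2$. Hence $r^2<2$. $\square$

**Proof of Theorem 1.** Call a node *live* if neither it nor any ancestor holds a set in $\mathcal G$. Call it an *entrance* if its set lies in $\mathcal G$ and its parent is live. Define
$$A=\sum_{v\text{ entrance}}\varphi_v,\qquad B=\sum_{v\text{ live},\ v\ne0}\varphi_v\,g(X_v).$$
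Every node with a set in $\mathcal G$ is an entrance or descends from one. Weights do not increase down the tree, so $W\le A$.

Suppose $v$ is created from a live parent $u$; this event is determined by $\mathcal F_v$. The set $X_v$ is uniform over its possible outcomes. By Lemma 1, the distribution proportional to $w(\cdot)$ is a biased mutation, unless $w$ vanishes identically. In both cases, Eq. (3) gives
$$\mathbb E[\varphi_v\,g(X_v)\mid\mathcal F_v]\le\mathbb E[\varphi_v\mid\mathcal F_v]\,\big(g(X_u)+\beta\big).$$
Summing over the at most $M$ mutations, we get
$$\mathbb E[A+B]\le\mathbb E\sum_{u\text{ live}}g(X_u)\sum_{v\text{ child of }u}\varphi_v+\beta M\le\mathbb E\sum_{u\text{ live}}s_u\,g(X_u)+\mathbb E B+\beta M,$$
where the last inequality is by the definition of surplus. Cancelling the finite term $\mathbb E B$ proves the theorem. $\square$

To verify Eq. (3), we will flip the items of a mutation one at a time.

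**Lemma 2.** *Reveal the deleted items of a biased mutation in uniformly random order, and then the inserted items in uniformly random order. Given the items revealed so far, if the next step has $m$ candidates, each has probability between $1/(2m)$ and $2/m$.*

*Proof.* For candidates $x,y$, the transposition $(x\ y)$ is a bijection between the completions that start with $x$ and those that start with $y$. It changes the outcome by at most one exchange. The probabilities of $x$ and $y$ are therefore within a factor of $2$. $\square$

## 4 Lower Bounds

The surpluses in Theorem 1 do not depend on $\mathcal G$. We can therefore apply the theorem to many nested targets and charge them all to the single budget in Eq. (2).

Theorem 2 considers solutions of size at most $2k$; POSS and PONSS discard larger ones. It holds for every objective and every set $O$.

**Theorem 2.** *Let $n\ge4096k$, and let $O$ be any $k$-subset. If all solutions of a mutation-based algorithm have size at most $2k$, its output $X$ satisfies*
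$$\Pr\big(|X\cap O|\ge k/2\big)\le\frac{540\,(T/N+1)}{\sqrt{nk}}+4kMe^{-k/8}.$$

*Proof.* Append $N$ evaluations of the output, so that it has weight $1$. Let
$$\theta=\sqrt{k/n}\le1/64,\qquad\psi(X)=|X\cap O|-\theta|X|,$$
$$G(y)=e^{-y/(64\theta)}+44\theta e^{-y},\qquad\bar G(y)=\min\{1,G(y)\}.$$
The function $\bar G$ is nonincreasing and satisfies $\bar G(y)\le2e^{-y}$ for all real $y$.

For $\ell\in[k/4,9k/20]$, take $\mathcal G_\ell=\{X:\psi(X)\ge\ell\}$ and $g_\ell(X)=\bar G(\ell-\psi(X))$. We check Eq. (3) one step at a time, writing $y$ for the current value of $\ell-\psi$. If $G(y)\ge1$, then $g_\ell$ cannot increase, so assume $G(y)<1$.

*Insertion.* There are at least $n-4k\ge n/2$ candidates. By Lemma 2, an item of $O$ is inserted with probability at most $4\theta^2$, and $y$ then becomes $y-1+\theta$. Otherwise it becomes $y+\theta$. The expected new value of $g_\ell$ is at most
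$$G(y+\theta)+4\theta^2\bar G(y-1)\le G(y+\theta)+22\theta^2e^{-y}\le G(y),$$
where the last inequality uses $44\theta(1-e^{-\theta})\ge22\theta^2$.

*Deletion.* Suppose the current set has at least $k/8$ items of $O$. By Lemma 2, one of them is deleted with probability $\pi\ge1/32$. Each term of $G$ is a multiple of $e^{-\lambda y}$ with $\lambda\ge1$ and $\lambda\theta\le1/64$. In expectation, that term is multiplied by
$$e^{\lambda\theta}\big(1-\pi(1-e^{-\lambda})\big)\le e^{1/64}(1-1/64)\le1.$$
If the current set has fewer than $k/8$ items of $O$, then $y\ge k/8$ after the deletion. The new value of $g_\ell$ is then at most $2e^{-k/8}$.

A mutation has at most $2k$ deletions, so Eq. (3) holds with $\beta=4ke^{-k/8}$.

If the output has $|X\cap O|\ge k/2$, then $\psi(X)\ge k/2-k/32>9k/20$, so it lies in every $\mathcal G_\ell$. Moreover, for every set $Z$,
$$\int_{k/4}^{9k/20}g_\ell(Z)\,\mathbf 1[Z\notin\mathcal G_\ell]\,d\ell\le\int_0^\infty G(y)\,dy=108\theta.$$
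Integrating Theorem 1 over $\ell$ and applying Eq. (2) gives
$$\frac k5\Big(\Pr\big(|X\cap O|\ge k/2\big)-\beta M\Big)\le108\theta\,(T/N+1).$$
This is the claimed bound. $\square$

We next apply Theorem 2 to bounded i.i.d. noise, the setting for which PONSS was designed. Note that $0.6<1-1/e$.

**Corollary 1.** *There is a constant $c>0$ with the following property. Let $k$ be sufficiently large, $n\ge4096k$ and $200/k\le\epsilon\le1$. There is a weighted coverage function with i.i.d. multiplicative noise of magnitude $\epsilon$ on which every mutation-based algorithm with solutions of size at most $2k$,*
$$M\le e^{k/10}\qquad\text{and}\qquad T\le c\,\epsilon^2k^{5/2}\sqrt n$$
*has $\mathbb E f(X)\le0.6\cdot OPT$.*

*Proof.* Let $f(X)=|X\cap O|+k/10$ for $X\ne\emptyset$. This is a weighted coverage function with $OPT=1.1k$. Let $F(X)=\xi f(X)$, where $\xi$ has density $h^2$ and
$$h(z)=\epsilon^{-1/2}\cos\frac{\pi(z-1)}{2\epsilon}\cdot\mathbf 1[\,|z-1|\le\epsilon\,].$$

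Put $h_t(z)=e^{t/2}h(e^tz)$. Its derivative in $t$ has $L^2$ norm
$$\|zh'+h/2\|_2\le\pi/\epsilon+1/2\le4/\epsilon.$$
Thus the laws of $\xi$ and $e^{-t}\xi$ have $H^2=\frac12\|h_t-h\|_2^2\le8t^2/\epsilon^2$. An exchange changes $\ln f$ by at most $10/k$, so the noise has level $R=(\epsilon k)^2/800\ge20$.

For small $c$ and large $k$, Theorem 2 gives $\Pr(|X\cap O|\ge k/2)\le0.1$. Hence $\mathbb E f(X)\le0.6k+0.05k\le0.6\cdot OPT$. $\square$

For forward search the bound is stronger. The proofs of Proposition 1 and Theorem 3 are in the supplementary material.

**Proposition 1.** *If the algorithm in Theorem 2 never deletes items, the probability there is at most $7000(T/N+1)/n$. For such algorithms, Corollary 1 holds with $T\le c\,\epsilon^2k^2n$.*

For exact optimization we remove the size limit. We also count a run as successful if it merely generates the target, without recognizing it.

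**Theorem 3.** *Let $k\le n/2$ be sufficiently large, and let $O$ be any $k$-subset. A mutation-based algorithm that evaluates each of its solutions at least once generates $O$ with probability at most*
$$C\left(\frac{T}{Rk\ln k}+RT^2\,2^{-\sqrt k}\right),$$
*where $C$ is an absolute constant.*

**Corollary 2.** *Let $f:\{0,1\}^n\to\mathbb R$ have a unique optimum and change by at most $1$ when a bit is flipped. Under additive Gaussian noise of variance $\sigma^2\le\mathrm{poly}(n)$, every unary unbiased black-box algorithm has expected running time $\Omega((1+\sigma^2)n\log n)$.*

*Proof.* For $\sigma^2<10$, the noise-free bound $\Omega(n\log n)$ for functions with a unique optimum [10] applies, since an algorithm can simulate the noise.

Otherwise the noise has level $R=2\sigma^2\ge20$. By unbiasedness, we may translate $f$ so that its optimum has $k=\lfloor n/2\rfloor$ ones. A unary unbiased operator chooses a random number $r$ and flips $r$ uniformly random bits [5]. This is a random choice of $(a,b)$ whose law depends only on the parent's size. A uniform initial solution is likewise a mutation of $\emptyset$. By Theorem 3, the first $c\sigma^2n\ln n$ evaluations miss the optimum with probability at least $1/2$, for a small constant $c$. $\square$

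## 5 The Resampling Algorithms

Simple resampling attains these bounds in the cases below. We use *median elimination* [6]. Given $m$ candidates whose evaluations have $\sigma$-sub-Gaussian errors, it returns one within $\Delta$ of the best with probability at least $1-\delta$. It uses $O(m(1+\sigma^2/\Delta^2)\log(2/\delta))$ evaluations and needs to know only $\sigma/\Delta$. The proof in [6] is stated for bounded errors but uses only their sub-Gaussian tails.

For subset selection, we combine it with stochastic greedy [12]. Fix $\eta\in(0,1/2)$. In each of $k$ rounds, create $m=\lceil(n/k)\ln(1/\eta)\rceil$ children of the current set, each by one random insertion. Move to the child chosen by median elimination with $\Delta=\eta\,OPT/k$ and $\delta=\eta$. Here $\sigma=\epsilon\,OPT$, so the value of $OPT$ is not needed.

**Proposition 2.** *Under multiplicative noise of magnitude $\epsilon$, this mutation-based algorithm has $\mathbb E f(X)\ge(1-e^{-\gamma}-3\eta)\,OPT$. It uses $O\big(n(1+\epsilon^2k^2/\eta^2)\log^2(1/\eta)\big)$ evaluations.*

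**Proposition 3.** *Under additive Gaussian noise of variance $\sigma^2$, a unary unbiased algorithm optimizes OneMax in expected time $O((1+\sigma^2)n\log n)$.*

Both proofs are in the supplementary material. For constant $\eta$, Proposition 2 matches Corollary 1 when $n=O(k)$, and it matches Proposition 1 throughout its range. Proposition 3 matches Corollary 2. In these cases no threshold, population or mutation schedule improves on resampling by more than a constant factor.

## 6 The Recombination Algorithm

We now add one binary operator: given two solutions, create their union and observe its size. Singletons are mutations of $\emptyset$, and two singletons are equal exactly when their union has size $1$. The algorithm can thus obtain one copy of every singleton in expected polynomial time, without evaluations. It can then combine evidence from all the solutions that contain a given singleton.

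Algorithm 1 adapts the bandit algorithm of Nikolaou and Terzi [13], including their estimator and telescoping argument. To control regret, they make $k$ draws in most rounds, and their bound corresponds to $O(nk^2\log(n/k))$ evaluations. We need only a good final solution, so we can spread the number of draws and save a factor of $k$. We also allow $\gamma<1$.

---
**Algorithm 1** Recombination Algorithm

**Input**: the singletons of $V$, a noisy objective $F$, and a budget $k$

**Parameter**: $T$, $\gamma$, and an upper bound $U$ on $F$ over sets of size at most $k$

**Output**: a subset with at most $k$ items

**Process**:
1. For $1\le j\le k$, let $a_j=(1-\gamma/k)^{k-j}$ and $q_j=j^{-1/2}/Z$, where $Z=\sum_{i=1}^ki^{-1/2}$.
2. Let $p_1$ be uniform on $V$, and let $\lambda=\sqrt{\ln(n/k)/(4nkT)}$.
3. **for** $t=1,\dots,T$ **do**
4. &emsp;Draw $j$ from $q$, and unite $j$ independent draws from $p_t$ into a set $Y$.
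5. &emsp;Evaluate $Y$. If $x$ was drawn $c_x$ times, let $L_t(x)=\dfrac{a_j\,c_x\,(1-F(Y)/U)}{j\,q_j\,p_t(x)}$.
6. &emsp;Let $p_{t+1}(x)\propto p_t(x)e^{-\lambda L_t(x)}$.
7. **end for**
8. **return** the union of $k$ independent draws from $p_t$, for a uniformly random $t\le T$.
---

**Theorem 4.** *Under multiplicative noise of any magnitude $\epsilon\le1$, Algorithm 1 uses $T$ evaluations and returns a set $X$ with*
$$\mathbb E f(X)\ge\left(1-\Big(1-\frac\gamma k\Big)^k\right)OPT-4U\sqrt{\frac{nk\ln(n/k)}{T}}.$$

*Proof.* Condition on $p=p_t$. Let $Y_j$ be the union of $j$ independent draws from $p$, and put $\mu_j=\mathbb E f(Y_j)$. Let $p^*$ be uniform on an optimal $k$-set, and let $\alpha=1-(1-\gamma/k)^k$. By symmetry of the draws,
$$\mathbb E L_t(x)=\sum_{j=1}^ka_j\Big(1-\frac{\mathbb E f(Y_{j-1}\cup\{x\})}U\Big).$$
Using Eq. (1) and telescoping, we get
$$U\,\mathbb E\langle p-p^*,L_t\rangle\ge\sum_{j=1}^ka_j\Big(\big(1-\tfrac\gamma k\big)\mu_{j-1}+\tfrac\gamma kOPT-\mu_j\Big)=\alpha\,OPT-\mu_k.$$

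Given $j$, we have $\sum_x\mathbb E[c_x^2]/p(x)=j(n+j-1)\le2nj$. Since $Z\le2\sqrt k$,
$$\mathbb E\sum_xp(x)L_t(x)^2\le\sum_{j=1}^k\frac{2n}{jq_j}=2nZ^2\le8nk.$$

As $L_t\ge0$, the inequalities $e^{-z}\le1-z+z^2/2$ and $\ln z\le z-1$ give
$$\mathrm{KL}(p^*\|p_t)-\mathrm{KL}(p^*\|p_{t+1})\ge\lambda\langle p_t-p^*,L_t\rangle-\frac{\lambda^2}2\sum_xp_t(x)L_t(x)^2.$$
Sum over $t$, take expectations, and use $\mathrm{KL}(p^*\|p_1)=\ln(n/k)$. This yields
$$\frac{\alpha\,OPT-\mathbb E f(X)}U\le\frac{\ln(n/k)}{\lambda T}+4\lambda nk.$$
Substituting $\lambda$ completes the proof. $\square$

Our lower bounds allow the algorithm to know $OPT$, so we may compare them with Theorem 4 at $U=2\,OPT$. For constant noise and accuracy, recombination saves a factor of $\Omega\big(k^{3/2}/(\sqrt n\log(n/k))\big)$. When $n/k$ is a large constant, the costs are $\Theta(k^3)$ and $O(k^2)$.

The gap also appears when every generated solution is charged. The multi-parent voting algorithm of Rowe and Aishwaryaprajna [17] solves OneMax under Gaussian noise in $O((n+\sigma^2)\log n)$ evaluations. For $n\le\sigma^2\le\mathrm{poly}(n)$, Corollary 2 shows that it is faster than every unary unbiased algorithm by a factor of $\Omega(n)$.

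## 7 Conclusion

We proved lower bounds on the cost of noise that hold for all mutation-based algorithms. They are tight up to constants for subset selection when $n/k$ is a large constant, for forward search, and for OneMax. In these cases resampling is an optimal noise-handling strategy, and recombination is faster by a polynomial factor under strong noise.

One gap remains. When deletions are allowed and $k=o(n)$, our upper and lower bounds for subset selection differ by a factor of $\sqrt{n/k}$. In particular, we do not separate general mutation from recombination for $n\ge k^3$.

# Supplementary Material: Detailed Proofs

**Proof of Proposition 1.** Follow the proof of Theorem 2 with $\theta=1/64$. Put $p=k/n$, and replace $\bar G$ by the function equal to $1$ for $y\le0$ and to $1400pe^{-y}$ for $y>0$. This function is nonincreasing and at most $e^{-y}$.

An insertion hits $O$ with probability at most $4p$. For $y>0$, the expected new value is therefore at most
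$$\bar G(y+\theta)+4pe^{1-y}\le\bar G(y),$$
since $1400(1-e^{-1/64})\ge4e$. For $y\le0$ the value cannot increase. Thus Eq. (3) holds with $\beta=0$. The integral $108\theta$ becomes $1400p$, which gives the first claim. The second follows as in Corollary 1. $\square$

For Theorem 3, let $d(X)=\min\{|X\triangle O|,\ n-|X\triangle O|\}$. This is the distance from $X$ to the nearer of $O$ and $V\setminus O$. Both of these sets have at least $k$ items.

**Lemma 3.** *Let $\ell$ be an integer with $1\le\ell\le k/200$, and let $q_\ell=64\ell/k$. Then Eq. (3) holds for*
$$\mathcal G_\ell=\{X:d(X)\le\ell\},\qquad g_\ell(X)=\min\{1,q_\ell^{\,d(X)-\ell}\},\qquad\beta=3\cdot2^{-\ell}.$$

*Proof.* Write $q=q_\ell<1/2$. Let $Y$ be a biased mutation of $X\notin\mathcal G_\ell$ that flips $r$ items.

*Case 1: $d(X)\le8\ell$.* Let $O'\in\{O,V\setminus O\}$ be the set nearer to $X$.

- If $r\le k/4$, each step has at least $k-8\ell-k/4\ge k/2$ candidates. At most $8\ell$ of them reduce the distance to $O'$, and the rest increase it. By Lemma 2, a reduction has probability at most $32\ell/k=q/2$. In expectation, each step thus multiplies $q^{\text{distance}}$ by at most $1/2+q\le1$. Since $|Y\triangle O'|\le n/2$, the final distance is $d(Y)$. Hence $\mathbb E g_\ell(Y)\le g_\ell(X)$.
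- If $r\ge n-k/4$, then $V\setminus Y$ is a biased mutation of $X$ with $n-r$ flips. Since $d(V\setminus Y)=d(Y)$, the same bound holds.
- Otherwise $d(Y)\ge k/4-8\ell\ge2\ell$, so $g_\ell(Y)\le2^{-\ell}$.

*Case 2: $d(X)>8\ell$.* Fix $O'\in\{O,V\setminus O\}$. We first find a part $S\in\{X,V\setminus X\}$ for which one of $|S\cap O'|$ and $|S\setminus O'|$ is at least $k/2$ and the other is at least $4\ell$.

Choose parts $S_1,S_2$ with $|S_1\cap O'|\ge k/2$ and $|S_2\setminus O'|\ge k/2$. If they coincide, we are done. Otherwise
$$|S_1\setminus O'|+|S_2\cap O'|=|S_1\triangle O'|>8\ell,$$
so one of them works.

Let $\pi_i=\Pr(|Y\triangle O'|=i)$. Take an outcome $Y$ at distance $i\le3\ell$. Exchanging an item of $S\cap Y\cap O'$ for an item of $S\setminus(Y\cup O')$ gives a possible outcome at distance $i+2$. There are at least $(k/2-3\ell)\ell\ge k\ell/4$ such exchanges. Each outcome at distance $i+2$ arises from at most $(i+2)^2/4\le25\ell^2/4$ of them. By Definition 3,
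$$\pi_i\le\frac{50\ell}{k}\,\pi_{i+2}\le\frac{\pi_{i+2}}4\qquad(i\le3\ell).$$
Applying this $\lceil\ell/2\rceil$ times and summing over $i\le2\ell$ gives $\Pr(|Y\triangle O'|\le2\ell)\le2^{-\ell}$. There are two choices of $O'$, so
$$\mathbb E g_\ell(Y)\le2\cdot2^{-\ell}+q^\ell\le3\cdot2^{-\ell}.\qquad\square$$

**Proof of Theorem 3.** Every solution is evaluated, so we may take $M=T$. Let $\ell_0=\lceil\sqrt k\rceil$, and note that $d(X_0)=k$. Let $E$ be the event that some node $u$ of weight $1$ has $d(X_u)\le2\ell_0$.

Apply Theorem 1 and Lemma 3 for each integer $\ell\in[2\ell_0,k/200]$. On $E$, we have $W=1$ for all these levels. For every set $X$,
$$\sum_{\ell<d(X)}\frac{g_\ell(X)}{q_\ell}=\sum_{\ell<d(X)}q_\ell^{\,d(X)-\ell-1}\le2.$$
Dividing the inequality for level $\ell$ by $q_\ell$, summing, and using Eq. (2), we get
$$\big(\Pr(E)-3T2^{-\sqrt k}\big)\sum_\ell\frac k{64\ell}\le\frac{2T}N.$$
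The sum is $\Omega(k\ln k)$. Hence $\Pr(E)$ is within the claimed bound.

Now suppose $O$ is generated but $E$ fails. The node holding $O$ then has weight below $1$. On its path from the root, let $v$ be the first non-root node of weight below $1$, and let $u$ be the parent of $v$. Either $u$ is the root or it has weight $1$. In both cases $d(X_u)>2\ell_0$.

Fix the creation index of $v$, and condition on any history $\mathcal F_v$ with $d(X_u)>2\ell_0$. Consider the subtree of $v$, stopped after $N$ evaluations inside it. Together with $u$ as its root, this is a run of a mutation-based algorithm started at $X_u$. Indeed, all actions outside the subtree can be simulated with private random bits.

In this smaller run only the root has surplus, and that surplus is at most $1$. In the situation above, $O$ is evaluated in the smaller run, so its node has weight at least $1/N$. By Theorem 1 at level $\ell_0$, this has conditional probability at most
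$$N\big(g_{\ell_0}(X_u)+3T2^{-\ell_0}\big)\le4NT\,2^{-\sqrt k}.$$
A union bound over the at most $T$ indices completes the proof. $\square$

**Proof of Proposition 2.** Let $X$ be the current set, let $O$ be an optimal $k$-set, and put $i=|O\setminus X|$. Some child inserts an item of $O\setminus X$ with probability at least
$$1-e^{-mi/n}\ge1-\eta^{i/k}\ge(1-\eta)\,i/k,$$
where the last inequality is by concavity. The first such item is uniform on $O\setminus X$. By Eq. (1), the best child has expected gain at least $(1-\eta)\frac\gamma k(OPT-f(X))$.

All gains are nonnegative, so the selected child has expected gain at least
$$(1-\eta)^2\,\frac\gamma k\big(OPT-f(X)\big)-\Delta\ge\frac\gamma k\big(OPT-f(X)\big)-\frac{3\eta\,OPT}k.$$
Induction over the $k$ rounds gives the approximation bound. The cost follows from $km=O(n\log(1/\eta))$. $\square$

**Proof of Proposition 3.** Let $d$ be the distance from the current solution to the optimum. A *step with parameter $D$* creates $\lceil3n/D\rceil$ one-bit mutants and moves to the one chosen by median elimination with $\Delta=1$ and $\delta=0.1$.

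If $d\ge D$, the step decreases $d$ by $1$ with probability at least $0.9(1-e^{-3})>0.8$. It never increases $d$ by more than $1$. Hence the new distance $d'$ satisfies $\mathbb E\,2^{d'}\le0.8\cdot2^d$ if $d\ge D$, and $2^{d'}\le2^D$ otherwise.

Run stages in which $D$ is halved, from the largest power of two not exceeding $n$ down to $1$. Suppose a stage begins with $\mathbb E\,2^d\le6\cdot4^D$, as the first does. After $O(D)$ steps,
$$\mathbb E\,2^d\le1+5\cdot2^D\le6\cdot2^D,$$
which is the condition for the next stage.

After the last stage, $\mathbb E\,2^d\le12$. A further $t$ steps with $D=1$ miss the optimum with probability at most $12\cdot0.8^t$, which is below $1/2$ for $t=15$. There are $O(\log n)$ stages, each costing $O((1+\sigma^2)n)$ evaluations. Repeating the whole procedure gives the expected running time. $\square$
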